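# Compressive tensor principal component pursuit without logarithmic oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Yue, Wang and Lin recover a tensor of low tubal rank and a sparse tensor from the projection of their sum onto a Haar random subspace. Their number of measurements exceeds the degrees of freedom by a squared logarithm. We study how far it can be reduced. With a Haar subspace, random sparse sign patterns force one logarithm, whichever convex objective is minimized. We construct a different random subspace with which their program, with the same weight, needs only a constant multiple of the degrees of freedom. This order is optimal. The result concerns noiseless measurements of a pair that is independent of the subspace. It assumes an incoherent low-rank part, tubes of at most small exponential length, and a random support whose density is below a small constant. The signs are arbitrary, and the average rank replaces the tubal rank. The proof rests on an upgrade theorem that bounds the number of measurements by the squared Frobenius norm of a normalized strict dual certificate. We also show that the least such norm over all certificates is a lower bound for every sign-invariant ensemble.

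## 1. Introduction

Many multidimensional data sets consist of a low-rank background and a sparse set of outliers. For matrices, Principal Component Pursuit separates the two by minimizing a nuclear norm plus an $\ell_1$ norm [2]. Tensor PCP (TPCP) [4] does the same for third order tensors, with the nuclear norm induced by the t-SVD [3].

When the data $\mathcal L_0+\mathcal S_0\in\mathbb R^{n_1\times n_2\times n_3}$, $n_1\ge n_2$, are observed only on a subspace $Q$, the corresponding program is Tensor Compressive PCP (TCPCP):

$$\min_{\mathcal L,\mathcal S}\ \|\mathcal L\|_*+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad \mathcal P_Q(\mathcal L+\mathcal S)=\mathcal P_Q(\mathcal L_0+\mathcal S_0),\qquad \lambda=\frac1{\sqrt{n_1n_3}}.\tag{1}$$

Write $N=n_1n_2n_3$. Sun, Yue, Wang and Lin [1] take $n_1=n_2$, an incoherent $\mathcal L_0$ of tubal rank $r$, and an $\mathcal S_0$ with random signs on a random support of density $\rho$. Their theorem gives exact recovery for a Haar distributed $Q$ with

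$$\dim Q\ge C(\rho N+n_1n_3r)\log^2(n_1n_3).\tag{2}$$

In this paper we remove both logarithms from (2) by changing only the distribution of $Q$. We also prove that no further reduction in order is possible, and that changing only the convex objective cannot achieve the same count.

### A. Related Work

*1) Compressive Principal Component Pursuit.* The matrix case of (2), and the idea of upgrading a certificate of the fully observed problem, are due to Wright, Ganesh, Min and Ma [5]. For matrices with $s$ outliers, Tanner and Vary [6] obtain a uniform guarantee from $O((n_1r+s)\log(N/s))$ measurements, with another weight and a stronger joint restriction on $r$ and $s$. McCoy and Tropp [7] locate the exact transition when the components are randomly rotated. All these counts contain a term of order at least $s\log(N/s)$, which Gaussian measurements need already for $\ell_1$ minimization [8].

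*2) Designed measurements.* For sparse vectors alone, Barvinok, Lee and Novik [9] showed that the dependence on $N$ can be avoided. They construct centrally symmetric polytopes of dimension $s^{1+o(1)}$, with arbitrarily many vertices, in which most $s$-subsets span faces. We borrow their idea of clustering the columns of the measurement matrix. We also use certificates that interpolate values and gradients, as in super-resolution [10], [11], and the signed hashing of CountSketch [12]. Bounding a Gaussian width through a dual vector follows [13], and our use of contraction follows the small-ball method [14].

The difficulty in (1) is that one certificate must serve two norms. Clustered columns leave it almost no room in the $\ell_\infty$ norm near an outlier, while the low-rank part imposes linear equations on all of its entries. We show that these equations can be met on the clusters that contain no outlier.

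### B. Organization of the Paper

Section 2 fixes notation and defines the random subspace. Section 3 states the results. Section 4 proves the recovery theorem from three statements established in the appendices. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Notations and Preliminaries

Tensors are real and $N\ge3$. We index entries by a single letter $e$, which also denotes the corresponding basis tensor. The entrywise product is $\odot$, the Euclidean norm of a vector is $|\cdot|$, and $\mathcal P_B$ is restriction to a set $B$ of entries. The support of $\mathcal S_0$ is $\Omega$. The letters $c,C$ denote positive numerical constants that may change from line to line.

**Definition 2.1** (Tensor norms). Let $\bar A^{(k)}$ be the frontal slices of $\mathtt{fft}(\mathcal A,[\,],3)$. The nuclear norm is $\|\mathcal A\|_*=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_*$. Its dual is the spectral norm $\|\mathcal A\|=\max_k\|\bar A^{(k)}\|$.

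**Definition 2.2** (Tangent space and coherence). For $\mathcal L_0\ne0$, fix SVDs $\bar L_0^{(k)}=U_k\Sigma_kV_k^*$ in which $U_k,V_k$ have $r_k$ columns and conjugate slices have conjugate factors. Call them *reduced* if every $\Sigma_k$ is invertible. Let $\mathcal E$ have Fourier slices $U_kV_k^*$. Let $T$ be the space of tensors with $(I-U_kU_k^*)\bar X^{(k)}(I-V_kV_k^*)=0$ for all $k$. Put

$$R=\sum_kr_k,\qquad \nu=\max_e\|\mathcal P_Te\|_F^2,\qquad \kappa=\max\{\nu,1/n_1\}\log N,\qquad \|\mathcal X\|_\perp=\lambda^{-1}\|\mathcal P_{T^\perp}\mathcal X\|_*.$$

For reduced SVDs, $R/n_3$ is the average rank. The usual matrix facts, applied to each slice, give $\dim T\le2n_1R$, $\|\mathcal E\|_F^2=\lambda^2n_1R$, and $\|\mathcal P_{T^\perp}\mathcal X\|\le\|\mathcal X\|$. They also give

$$\{\mathcal E+\mathcal W:\ \mathcal W\in T^\perp,\ \|\mathcal W\|\le1\}\subseteq\partial\|\mathcal L_0\|_*,\tag{3}$$

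with equality in the reduced case.

**Definition 2.3** (Certificate and energy). A *$\beta$-certificate* is a tensor $\Lambda$ with

$$\mathcal P_T\Lambda=\mathcal E,\quad \|\mathcal P_{T^\perp}\Lambda\|\le\beta,\quad \mathcal P_\Omega\Lambda=\lambda\operatorname{sgn}\mathcal S_0,\quad \|\mathcal P_{\Omega^c}\Lambda\|_\infty\le\beta\lambda .$$

Its *energy* is $\operatorname{En}(\Lambda)=\|\Lambda\|_F^2/\lambda^2$. Always $\operatorname{En}(\Lambda)\ge\max\{n_1R,|\Omega|\}$.

**Definition 2.4** (Hashed ensemble $\mathbb Q_m$). Let $D=252$ and $M=\lfloor m/C_0\rfloor$, where $C_0$ is a numerical constant fixed in Appendix B. Give each entry $e$ a bucket $h(e)\in\{1,\dots,M\}$, digits $\mathbf x_0(e),\mathbf x_1(e),\ldots\in\{0,1\}^D$, and a sign $\varepsilon_e$, all uniform and independent. The bucket and the digits form the *address* of $e$.

A *cell of depth $j$* is a class of entries sharing $h,\mathbf x_0,\dots,\mathbf x_{j-1}$. Let $v_j(e)$ be the one containing $e$. Let $J$ be the least depth at which all cells are singletons, which is finite almost surely. Set

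$$\mathbf z_j(e)=\frac1{2\sqrt D}\sum_{i\ge j}3^{j-i}\mathbf x_i(e).$$

A coefficient vector $\theta$ assigns to each cell $v$ of each depth $j\le J$ a block $\theta_v=(\theta_v^0,\theta_v^1,\theta_v^2)\in\mathbb R\times\mathbb R^D\times\mathbb R$. Define

$$\phi_v(\mathbf z)=\theta_v^0+\langle\theta_v^1,\mathbf z\rangle+\theta_v^2|\mathbf z|^2,\qquad f_\theta(e)=\sum_{j=0}^J10^{-j}\phi_{v_j(e)}(\mathbf z_j(e)),\qquad(\Psi\theta)_e=\varepsilon_ef_\theta(e).$$

Then $\mathbb Q_m$ is the law of $\operatorname{span}\{\Psi\mathbf g_1,\dots,\Psi\mathbf g_m\}$, where the $\mathbf g_i$ are independent standard Gaussian coefficient vectors.

The constant terms at depth $J$ show that $\Psi$ is onto. Hence $\Psi^*$ is injective, and $\dim Q=m$ almost surely when $m\le N$.

We write $\mathbb E_p\xi=(\mathbb E|\xi|^p)^{1/p}$. By Markov's inequality, $|\xi|\le \mathrm e^9\,\mathbb E_p\xi$ outside probability $\mathrm e^{-9p}$. Taking a maximum of $k$ variables costs a factor $k^{1/p}$ in $\mathbb E_p$. We let $\Xi$ and $\mathcal G$ be auxiliary tensors of independent random signs and independent standard Gaussians. Besides Gaussian concentration, we use the following facts.

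* **(F1)** [17, Theorem 4.4, Lemmas 4.5 and 6.3] For any seminorm, $\mathbb E_p\|y\odot\Xi\|$ is nondecreasing in each $|y_e|$ and is at most $\sqrt{\pi/2}\,\mathbb E_p\|y\odot\mathcal G\|$. If $\mathcal V$ has independent centered entries, then $\mathbb E_p\|\mathcal V\|\le2\,\mathbb E_p\|\mathcal V\odot\Xi\|$.
* **(F2)** [17, Lemma 6.3, Theorem 4.12] For independent random linear functionals $\ell_i$, independent random signs $\xi_i$, and a compact set $K$,
$$\mathbb E_p\sup_{\mathcal X\in K}\Big|\sum_i\big(|\ell_i(\mathcal X)|-\mathbb E|\ell_i(\mathcal X)|\big)\Big|\le4\,\mathbb E_p\sup_{\mathcal X\in K}\Big|\sum_i\xi_i\ell_i(\mathcal X)\Big|.$$
* **(F3)** [18, Theorem 1.1] Let $A$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $L$, with $\|\mathbb EA\|\le a$. Then $\mathbb P[\|A\|\ge u]\le k(\mathrm ea/u)^{u/L}$ for $u\ge\mathrm ea$. Consequently $\mathbb E_p\|A\|\le C(a+Lp+L\log k)$.
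* **(F4)** [19, Theorem 3.1] Let an $n_1\times n_2$ matrix have independent centered Gaussian entries. Suppose the variances are at most $\sigma_*^2$, and their row and column sums are at most $\sigma^2$. Then the expected norm is at most $C(\sigma+\sigma_*\sqrt{\log n_1})$.
* **(F5)** [20] Let $G$ be a standard Gaussian matrix with $m$ rows, and let $w(K)=\mathbb E\sup_{\mathbf x\in K}\langle\mathbf g,\mathbf x\rangle$. If $K$ lies on the unit sphere, then $\mathbb E\inf_{K}|G\mathbf x|\ge\sqrt{m-1}-w(K)$. If $K$ lies in the centered ball of radius $a$, then $\mathbb E\min_{|\mathbf u|=1}\sup_K\langle\mathbf u,G\mathbf x\rangle\ge w(K)-a\sqrt m$.

## 3. Main Result

**Theorem 3.1.** *There are numerical constants $c,C$ with the following property. Let $\mathcal L_0\neq0$ satisfy*

$$\kappa\le c,\qquad\|\mathcal E\|_\infty\le c\lambda.\tag{4}$$

*Let each entry belong to the support of $\mathcal S_0$ independently with probability $\rho\le c$, the nonzero values being arbitrary. Let $Q\sim\mathbb Q_m$ be independent of $\mathcal S_0$, where*

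$$C(\rho N+n_1R)\le m\le N.$$

*Then, with probability at least $1-Cm^{-9}$, the pair $(\mathcal L_0,\mathcal S_0)$ is the unique solution of (1).*

This covers the model of [1] once its constants are small enough. There $r_k=r$, so $R=n_3r$. The incoherence conditions of [1], with parameter $\mu$, force $\mu\ge n_3$. They therefore bound each of $\nu/2$, $1/n_1$ and $\|\mathcal E\|_\infty^2/\lambda^2$ by $\mu r/(n_2n_3)$, which [1] assumes to be at most $c/\log^2(n_1n_3)$. Thus we obtain (2) without the logarithms, with failure probability at most $C(n_1n_3)^{-9}$.

The order cannot be improved by any subspace or any decoder. The pairs with Fourier slices $X_kV_k^*$ and sparse part supported in $\Omega$ form a linear space of dimension $n_1R+|\Omega|$. If $\dim Q$ is smaller, the measurement map has a kernel on this space. By Fubini's theorem, a Borel decoder is then correct only on a null set.

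For the program (1) there is a lower bound for each individual pair. Call a random subspace *sign-invariant* if its law is unchanged by flipping the signs of any fixed set of entries. Both the Haar ensemble and $\mathbb Q_m$ are sign-invariant.

**Theorem 3.2.** *Fix $(\mathcal L_0,\mathcal S_0)$ with $\mathcal L_0\ne0$ and reduced SVDs. Let $\operatorname{En}^*$ be the least energy of a $1$-certificate, or $\infty$ if there is none. If $Q$ is sign-invariant and $\dim Q\le m$, then*

$$\mathbb P[(\mathcal L_0,\mathcal S_0)\text{ solves (1)}]\le\frac m{\operatorname{En}^*}\le\frac{2m}{n_1R+|\Omega|}.$$

The last theorem shows that the Haar ensemble has to be abandoned.

**Theorem 3.3.** *Fix $\mathcal L_0$ and any convex function $\Phi(\mathcal L,\mathcal S)$. Let $\mathcal S_0$ be uniform among the $\{0,\pm1\}$-valued tensors with $s$ nonzero entries, where $1\le s\le10^{-4}N$. Let $Q$ be an independent Haar subspace of dimension $m\le cs\log(N/s)$. Then $(\mathcal L_0,\mathcal S_0)$ is the unique minimizer of $\Phi$ under the constraint of (1) with probability at most $2\mathrm e^{-cs}$.*

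## 4. Proof of the Main Result

As in [1] and [5], we start from a certificate for the fully observed problem. The passage to the compressive problem uses a Gaussian width estimate in the coefficient space of $\Psi$.

### A. Optimality Condition for TCPCP Problem

Let $\mathcal C$ be the cone of pairs $(\mathcal H_L,\mathcal H_S)$ with

$$\lambda^{-1}\langle\mathcal E,\mathcal H_L\rangle+\|\mathcal H_L\|_\perp+\langle\operatorname{sgn}\mathcal S_0,\mathcal H_S\rangle+\|\mathcal P_{\Omega^c}\mathcal H_S\|_1\le0,\tag{5}$$

and write $\mathcal H=\mathcal H_L+\mathcal H_S$.

**Lemma 4.1.** *Suppose $\|\mathcal P_\Omega\mathcal P_T\|<1$ and a $\beta$-certificate exists with $\beta<1$. Then $\mathcal H\ne0$ on $\mathcal C\setminus\{0\}$. Fix the addresses and signs, and let*

$$K_\Psi=\{\Psi^*\mathcal H/|\Psi^*\mathcal H|:(\mathcal H_L,\mathcal H_S)\in\mathcal C\setminus\{0\}\}.$$

*If $w(K_\Psi)\le\sqrt m/2-1$, then $(\mathcal L_0,\mathcal S_0)$ is the unique solution of (1) with conditional probability at least $1-\mathrm e^{-m/8}$.*

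The proof is in Appendix A.

### B. Upgrade

The next theorem assumes no randomness in either component.

**Theorem 4.1** (Upgrade). *For each $\beta\in(0,1)$ there are $c_\beta,C_\beta>0$ with the following property. Fix $(\mathcal L_0,\mathcal S_0)$ with $\mathcal L_0\ne0$, $\kappa\le c_\beta$ and $\|\mathcal P_\Omega\mathcal P_T\|\le1/2$. Let $\hat\Lambda$ be a $\beta$-certificate. If $Q\sim\mathbb Q_m$ and*

$$C_\beta\operatorname{En}(\hat\Lambda)\le m\le N,$$

*then $(\mathcal L_0,\mathcal S_0)$ is the unique solution of (1) with probability at least $1-C_\beta m^{-9}$.*

The proof is in Appendix B. By Theorem 3.2, whenever $\operatorname{En}(\hat\Lambda)$ is comparable to $\operatorname{En}^*$, no sign-invariant ensemble improves on $\mathbb Q_m$ by more than a constant factor for that pair.

### C. Certificate for TPCP Problem

**Proposition 4.1.** *Let $\mathcal L_0$ and $\mathcal S_0$ be as in Theorem 3.1, with $c$ small enough. With probability at least $1-3N^{-9}$, we have $\|\mathcal P_\Omega\mathcal P_T\|\le1/2$ and there is a $\frac12$-certificate of energy at most $C(\rho N+n_1R)$.*

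The proof is in Appendix C.

### D. Proof of Theorem 3.1

Take $c\le c_{1/2}$ small enough for Proposition 4.1, and condition on an $\mathcal S_0$ for which its conclusion holds. The law of $Q$ is unchanged. For $C$ large, Theorem 4.1 applies with $\beta=1/2$. The total failure probability is at most $3N^{-9}+C_{1/2}m^{-9}\le Cm^{-9}$. $\square$

## 5. Lower Bounds

### A. Proof of Theorem 3.2

If the pair solves (1), then $Q$ contains an element of $\partial\|\mathcal L_0\|_*\cap\lambda\partial\|\mathcal S_0\|_1$. By (3), this is a $1$-certificate. We may therefore assume that $1$-certificates exist.

They form a compact convex set. Let $\lambda\mathcal Y_0$ be its point of least norm. Every $1$-certificate $\lambda\mathcal Y$ satisfies $\langle\mathcal Y,\mathcal Y_0\rangle\ge\|\mathcal Y_0\|_F^2=\operatorname{En}^*$ and $\|\mathcal Y\|_\infty\le1$.

The subspace $\Xi\odot Q$ has the same law as $Q$. Suppose it contains such a $\mathcal Y=\Xi\odot y$, with $y\in Q$. Then $y\odot\mathcal Y_0$ lies in $Q'=Q\odot\mathcal Y_0$ and has norm at most $\|\mathcal Y_0\|_F$. Hence

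$$\|\mathcal Y_0\|_F^2\le\langle\Xi,y\odot\mathcal Y_0\rangle\le\|\mathcal P_{Q'}\Xi\|_F\,\|\mathcal Y_0\|_F ,$$

so $\|\mathcal P_{Q'}\Xi\|_F^2\ge\operatorname{En}^*$. Since $Q'$ is independent of $\Xi$, we have $\mathbb E\|\mathcal P_{Q'}\Xi\|_F^2\le m$. Markov's inequality finishes the proof. $\square$

### B. Proof of Theorem 3.3

Call the tensors in the statement *patterns*. Outside probability $\mathrm e^{-s}$, the patterns with $\Phi(\mathcal L_0,\mathcal S)\le\Phi(\mathcal L_0,\mathcal S_0)$ make up a fraction at least $\mathrm e^{-s}$ of all patterns. Fix such an $\mathcal S_0$.

A fraction at most $2^s(s/N)^{s/2}$ of all patterns share $s/2$ or more support positions with a given pattern. Greedy selection in the sublevel set therefore gives at least $(2\mathrm e)^{-s}(N/s)^{s/2}-1\ge(N/s)^{s/4}$ patterns that differ from $\mathcal S_0$ and are pairwise at distance at least $\sqrt s$. Let $K$ be the set of their differences $\mathcal S-\mathcal S_0$. It lies in the ball of radius $2\sqrt s$, and Sudakov's minoration gives $w(K)\ge c's\sqrt{\log(N/s)}$.

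Realize $Q$ as the row space of a Gaussian matrix $G$. For $c$ small we have $2\sqrt{sm}\le w(K)/2$. By (F5) and concentration, $\min_{|\mathbf u|=1}\max_K\langle\mathbf u,G\mathbf x\rangle>0$ outside probability $\exp(-w(K)^2/(32s))\le\mathrm e^{-cs}$.

On that event $0\in\operatorname{conv}(GK)$. So some convex combination $\mathcal S$ of the selected patterns has $\mathcal P_Q\mathcal S=\mathcal P_Q\mathcal S_0$ and $\Phi(\mathcal L_0,\mathcal S)\le\Phi(\mathcal L_0,\mathcal S_0)$. All patterns lie on one sphere, so $\mathcal S\ne\mathcal S_0$. $\square$

## 6. Conclusion

In the model of [1], the best number of measurements for TCPCP over all choices of the ensemble has the order of the degrees of freedom. A Haar subspace can miss this order by a logarithm for every convex objective.

Our constants are large and have not been optimized. The guarantee is for exact recovery of a pair independent of $Q$. Recovering all sparse vectors by $\ell_1$ minimization [15], or recovering approximately sparse vectors [16], is known to require the logarithm. We leave open the case of tubes longer than $\mathrm e^{cn_1}$.

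## Appendix A. Proof of Lemma 4.1

Let $\Lambda$ be the certificate. On $\mathcal C$, inequality (5) gives

$$\lambda^{-1}\langle\Lambda,\mathcal H\rangle\le-(1-\beta)\big(\|\mathcal H_L\|_\perp+\|\mathcal P_{\Omega^c}\mathcal H_S\|_1\big).$$

If $\mathcal H=0$, then $\mathcal H_L=-\mathcal H_S$ lies in $T$ and is supported on $\Omega$, so it vanishes.

By (3), a feasible perturbation that does not increase the objective lies in $\mathcal C$. It also satisfies $G\Psi^*\mathcal H=0$, where $G$ has rows $\mathbf g_i$. So it suffices that $\inf_{K_\Psi}|G\mathbf x|>0$. This infimum is $1$-Lipschitz in $G$, and its mean is at least $\sqrt m/2$ by (F5). Gaussian concentration gives the claim. $\square$

## Appendix B. Proof of Theorem 4.1

We first prove three lemmas. A *$q$-random set* contains each entry of some fixed set independently with probability $q$.

**Lemma B.1.** *Let $\kappa\le1$, and let $\Pi$ be an orthogonal projection with $\|\Pi e\|_F^2\le2\nu$ for all $e$. Let $B$ be a $q$-random set independent of $\Xi$.*

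*(a) For $1\le p\le\log N$, both $\mathbb E_p\|\mathcal P_B\Xi\|$ and $\mathbb E_p\|\Pi\mathcal P_B\Xi\|$ are at most $C\sqrt{q+\kappa}/\lambda$.*

*(b) If $\operatorname{rank}\Pi\le M$, $3\le M\le N$ and $p=\log M$, then*
$$(\mathbb E_p\|\mathcal P_B\Pi\Xi\|_F)^2\le C\big(q\operatorname{rank}\Pi+q\sqrt M\log M+\kappa\big).$$

*Proof.* By (F1) we may replace $\Xi$ by $\mathcal G$.

(a) It is enough to take $p=\log N$. Let $\sigma^2$ be the largest number of entries of $B$ in a horizontal or lateral slice. By (F3) with $k=1$, $\mathbb E_p\sigma^2\le C(qn_1n_3+\log N)$.

Given $B$, the real and imaginary parts of each Fourier slice of $\mathcal P_B\mathcal G$ satisfy (F4) with $\sigma_*^2=n_3$. Their norms are $\sqrt{n_3}$-Lipschitz in $\mathcal G$. Hence the conditional value of $\mathbb E_p\|\mathcal P_B\mathcal G\|$ is at most $C(\sigma+\sqrt{n_3\log N})$. This proves the first bound. In particular, $\mathbb E_p\|\mathcal G\|\le C/\lambda$.

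Given $B$, the covariance of $\Pi\mathcal P_B\mathcal G$ is at most $\|\Pi\mathcal P_B\Pi\|$ times the identity. So the conditional value of $\mathbb E_p\|\Pi\mathcal P_B\mathcal G\|$ is at most $C\|\Pi\mathcal P_B\Pi\|^{1/2}/\lambda$. By (F3), $\mathbb E_p\|\Pi\mathcal P_B\Pi\|\le C(q+\kappa)$, which proves the second bound.

(b) Put $A=\Pi\mathcal P_B\Pi$. Given $B$, concentration bounds $\mathbb E_p\|\mathcal P_B\Pi\mathcal G\|_F$ by $\sqrt{\operatorname{tr}A}+C\sqrt{p\|A\|}$. By (F3) with $k=1$, $\mathbb E_p\operatorname{tr}A\le C(q\operatorname{rank}\Pi+\nu p)$. For $u\ge\mathrm eq\sqrt M$, the tail bound in (F3) on the range of $\Pi$ gives $\mathbb P[\|A\|\ge u]\le M^{1-u/(4\nu)}$. Since $p=\log M$, this yields $\mathbb E_p\|A\|\le C(q\sqrt M+\nu)$. Finally, $\nu p\le\kappa$. $\square$

Call a bucket *clean* if it contains no element of $\Omega$. For $a\in\Omega$, let $j(a)$ be the least depth at which the cell of $a$ contains no other element of $\Omega$. Put $\Upsilon=\sum_{a\in\Omega}100^{j(a)}$.

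**Lemma B.2.** *There is a numerical constant $\Gamma$ with the following property. Given the addresses, $t\ge\Gamma$, signs $(\sigma_a)_{a\in\Omega}$ and a coefficient vector $\mathbf g$, there is a coefficient vector $\theta$, measurable in these data, such that*

* *$f_\theta(a)=t\sigma_a$ on $\Omega$, $|f_\theta|\le t$ everywhere, and $|f_\theta|\le\Gamma$ on clean buckets;*
* *$|\theta-\mathbf g|\le\zeta(\mathbf g)+6t\sqrt\Upsilon$, where $\mathbb E\zeta(\mathbf g)^2\le4M$ for standard Gaussian $\mathbf g$.*

*Proof.* Project each block of $\mathbf g$ of depth $j$ onto the ball of radius $\tau_j=\sqrt{D+2}+2\sqrt{Dj}$. Call the result $\tilde\theta$, and put $\zeta=|\tilde\theta-\mathbf g|$. By concentration, a block of depth $j$ contributes at most $2\mathrm e^{-2Dj}$ to $\mathbb E\zeta^2$. There are at most $2^{Dj}M$ such blocks, so $\mathbb E\zeta^2\le4M$.

Let $f=f_{\tilde\theta}$. Its polynomials of depth $j$ satisfy $|\phi_v|\le2\tau_j$ and $|\nabla\phi_v|\le3\tau_j$ on the unit ball, which contains every $\mathbf z_j(e)$. Put

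$$\Gamma=76D\sum_{j\ge0}(9/10)^j\tau_j,\qquad\mathbf b_a=\sum_{j=0}^J(3/10)^j\,\nabla\phi_{v_j(a)}(\mathbf z_j(a)).$$

Then $|f|\le\Gamma$ and $|\mathbf b_a|\le\Gamma$. For $e$ in the bucket of $a$, let $\Delta=\mathbf z_0(e)-\mathbf z_0(a)$, so that $|\Delta|\le3/4$. We claim that

$$|f(e)-f(a)-\langle\mathbf b_a,\Delta\rangle|\le\Gamma|\Delta|^2.\tag{6}$$

For $e\ne a$, let $i$ be the first index at which their digits differ. Then $|\Delta|\ge3^{-i}/(4\sqrt D)$. At a depth $j\le i$ the two entries share a cell and $\mathbf z_j(e)-\mathbf z_j(a)=3^j\Delta$. That depth therefore contributes at most $(9/10)^j\tau_j|\Delta|^2$ to the left side of (6). A depth $j>i$ contributes at most

$$4\cdot10^{-j}\tau_j+3(3/10)^j\tau_j|\Delta|\le(64D+12\sqrt D)(9/10)^j\tau_j|\Delta|^2,$$

because $3^{-j}\le4\sqrt D|\Delta|$. Summing over $j$ proves (6).

The cells $v_{j(a)}(a)$, $a\in\Omega$, are disjoint, since cells that meet are nested. Let

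$$\psi_a(\Delta)=t\sigma_a(1-|\Delta|^2)-f(a)-\langle\mathbf b_a,\Delta\rangle.$$

For each $a$, with $j=j(a)$, add $10^j\psi_a(3^{-j}(\mathbf z-\mathbf z_j(a)))$ to the polynomial of the cell $v_j(a)$. The added polynomial has the permitted form, and its coefficient block has norm at most $6t\,10^j$. This defines $\theta$ and gives the distance bound.

On that cell, (6) gives $|f_\theta(e)-t\sigma_a(1-|\Delta|^2)|\le\Gamma|\Delta|^2$. Hence $f_\theta(a)=t\sigma_a$ and $|f_\theta(e)|\le t$. Outside these cells, $f_\theta=f$. $\square$

**Lemma B.3.** *If $|\Omega|\le\gamma M$ with $\gamma\le1/2$, then $\Upsilon\le C\sqrt\gamma M$ outside probability $C_\gamma M^{-9}$.*

*Proof.* Adding points can only increase $\Upsilon$. At a cost of $\mathrm e^{-\gamma M/4}$ in probability, we may therefore replace $\Omega$ by a Poisson$(2\gamma M)$ number of independent addresses. The contributions $X_b$ of the buckets are then i.i.d.

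We have $X_b\le k\,100^{j^*}$, where $k\sim\text{Poisson}(2\gamma)$ counts the points in the bucket and $j^*$ is their largest $j(a)$. Counting pairs gives $\mathbb P[j^*\ge j]\le2^{-D(j-1)}$ for $j\ge1$. Since $2^D=128^{36}>100^{36}$, the Cauchy–Schwarz inequality gives $\mathbb EX_b^{18}\le C$. Also $\mathbb P[X_b\neq0]\le2\gamma$, so $\mathbb EX_b\le C\sqrt\gamma$.

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum_b(X_b-\mathbb EX_b)|^{18}\le CM^9$. Apply Markov's inequality at level $\sqrt\gamma M$. $\square$

*Proof of Theorem 4.1.*

**(i) Parameters.** Let $\eta\le1/2$ be a small number depending on $\beta$, fixed in step (vi). The constants $C,C_1,C_2,C_3$ below do not depend on $\eta$. Put $t=\Gamma/\eta$, $p=\log M$, $c_\beta=\eta^2$ and $\operatorname{En}=\operatorname{En}(\hat\Lambda)$.

Recall that $\operatorname{En}\ge\max\{1,|\Omega|,\frac12\dim T\}$. For $C_\beta$ large we can choose $q\in[\eta^2/2,\eta^2]$ with $qM$ an integer, and we have

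$$\frac{2\operatorname{En}}{qM}\le\eta^2,\qquad\frac{\log M}{q\sqrt M}\le\eta^2,\qquad\frac{t^2\operatorname{En}}{\eta^2}\le M.\tag{7}$$

By Lemma B.3, we can also ensure that $t^2\Upsilon\le M$ outside probability $C_\beta M^{-9}$.

**(ii) Removing the component along $T$.** Let $\Pi$ be the orthogonal projection onto $\mathcal P_{\Omega^c}T$. For $\mathcal X\in T$ we have $\|\mathcal P_{\Omega^c}\mathcal X\|_F^2\ge\frac34\|\mathcal X\|_F^2$, so $\|\Pi e\|_F^2\le2\nu$. Put $B_b=h^{-1}(b)\setminus\Omega$ and

$$\|\mathcal X\|_{1,2}=\sum_b\|\mathcal P_{B_b}\mathcal X\|_F,\qquad\|\mathcal X\|_{\infty,2}=\max_b\|\mathcal P_{B_b}\mathcal X\|_F.$$

If $\mathcal V$ is supported on $\Omega^c$, then $\mathcal V-\Pi\mathcal V\in T^\perp$. Hence, for all $\mathcal X$,

$$|\langle\mathcal V,\mathcal X\rangle|\le\|\Pi\mathcal V\|_{\infty,2}\|\mathcal X\|_{1,2}+\lambda\|\mathcal V-\Pi\mathcal V\|\,\|\mathcal X\|_\perp.\tag{8}$$

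By Lemma B.1(b) and (7), every $q'$-random set $B$ with $q'\le1/(qM)$ satisfies

$$\mathbb E_p\|\mathcal P_B\Pi\Xi\|_F\le C\eta.\tag{9}$$

Each $B_b$ is $\frac1M$-random, so $\mathbb E_p\|\Pi\Xi\|_{\infty,2}\le C\eta$.

**(iii) Signed sums over clean buckets.** Define the seminorm

$$\mathsf A(\mathcal X)=\sum_{b\text{ clean}}\Big|\sum_{e\in B_b}\varepsilon_e\mathcal X_e\Big|.$$

For nonempty buckets, the inner sums are distinct coordinates of $\Psi^*\mathcal X$. So $\mathsf A(\mathcal X)\le\sqrt M|\Psi^*\mathcal X|$. We claim that, outside probability $CM^{-9}$,

$$\|\mathcal X\|_{1,2}\le C_1(\mathsf A(\mathcal X)+\|\mathcal X\|_\perp)\quad\text{for all }\mathcal X.\tag{10}$$

The set $h(\Omega)$ has at most $M/4$ elements and is uniform given its size. It is independent of the buckets and signs on $\Omega^c$. We can therefore couple it with a uniformly random subset $I$ of the buckets, independent of the same data, so that all buckets in $I$ are clean whenever $|I|\le3M/4$. The latter fails with probability at most $\mathrm e^{-M/8}$.

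Given $h$ on $\Omega^c$, the functionals $\ell_b(\mathcal X)=1_I(b)\sum_{e\in B_b}\varepsilon_e\mathcal X_e$ are independent. Khintchine's inequality, with constant $1/\sqrt2$, gives $\sum_b\mathbb E|\ell_b(\mathcal X)|\ge\frac13\|\mathcal X\|_{1,2}$. Apply (F2) conditionally to

$$K=\{\mathcal X:\|\mathcal X\|_{1,2}\le1,\ \|\mathcal X\|_\perp\le c_0\}.$$

Remove the indicators $1_I$ by (F1). Then use (8), (9) and Lemma B.1(a) with $q=1$. The uniform deviation of $\sum_b|\ell_b|$ from its conditional mean on $K$ has $\mathbb E_p$ at most

$$4\,\mathbb E_p\sup_K|\langle\mathcal P_{\Omega^c}\Xi,\mathcal X\rangle|\le C(\eta+c_0).$$

Fix a small numerical $c_0$ and require $\eta\le c_0$. The deviation is then at most $1/6$ outside probability $M^{-9}$. On these events, every $\mathcal X$ with $\|\mathcal X\|_{1,2}=1$ has either $\|\mathcal X\|_\perp>c_0$ or $\mathsf A(\mathcal X)\ge1/6$. This proves (10).

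**(iv) Thinning the certificate.** Write $\hat{\mathcal Y}=\hat\Lambda/\lambda$ and $\mathcal Z=\mathcal P_{\Omega^c}\hat{\mathcal Y}$. Call $e\in\Omega^c$ *large* if $|\mathcal Z_e|>\eta$. Reveal $h$ on $\Omega$, and then on $\Omega^c$ one entry at a time, with the large entries first.

Before each entry of $\Omega^c$ is revealed, declare exactly $qM$ buckets closed, by a fixed rule. These include every bucket that is not clean, and every bucket whose accepted entries so far have $\sum\mathcal Z_e^2>\eta^2$. This is possible because there are at most $\operatorname{En}/\eta^2\le qM$ such buckets. *Reject* the entry if it lands in a closed bucket, and *accept* it otherwise.

Each entry is rejected with conditional probability exactly $q$. So the rejected set $B'$ is $q$-random. Let $\Omega'$ be the set of accepted large entries, and put $\mathcal Z'=\mathcal P_{\Omega^c\setminus B'}\mathcal Z/(1-q)$. Three properties follow.

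1. Each element of $\Omega'$ lies in a clean bucket and is the only accepted entry there. A bucket that is not clean has no accepted entry.
2. In every other bucket, the accepted entries have $\sum\mathcal Z_e^2\le2\eta^2$. So $\mathcal Z''=\mathcal Z'-\mathcal P_{\Omega'}\mathcal Z'$ satisfies $\|\mathcal Z''\|_{\infty,2}\le2\eta$.
3. Given $B'$ and the earlier values of $h$, the value $h(e)$ is uniform on a set of $qM$ or $(1-q)M$ buckets. So each $B_b$ can be coupled to lie inside a $\frac1{qM}$-random set that is independent of $B'$.

**(v) A dual tensor with coefficients near a Gaussian vector.** Let $\mathbf g$ be a standard Gaussian coefficient vector, independent of the signs. Take $\theta$ from Lemma B.2 with $\sigma_a=\varepsilon_a(\operatorname{sgn}\mathcal S_0)_a$. For each $a\in\Omega'$, add the constant $t\varepsilon_a\mathcal Z'_a-f_\theta(a)$ to the polynomial of depth $0$ on its bucket. Call the result $\theta'$, and put $\mathcal Y=\Psi\theta'/t$.

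Since $|\mathcal Z'_a|\le\beta+\eta$, and since step (vi) will ensure $\beta+3\eta\le1$, we have

$$\mathcal P_\Omega\mathcal Y=\operatorname{sgn}\mathcal S_0,\quad\mathcal P_{\Omega'}\mathcal Y=\mathcal P_{\Omega'}\mathcal Z',\quad\|\mathcal Y\|_\infty\le1,\quad|\mathcal Y_e|\le\beta+3\eta\ \text{ on clean buckets}.\tag{11}$$

The added constants are at most $t$ in modulus, and $|\Omega'|\le\operatorname{En}/\eta^2$. When $t^2\Upsilon\le M$, (7) therefore gives

$$|\theta'-\mathbf g|\le\zeta(\mathbf g)+7\sqrt M.\tag{12}$$

**(vi) Comparing $\mathcal Y$ with $\hat{\mathcal Y}$.** By (11),

$$\mathcal Y-\hat{\mathcal Y}=\mathcal V_1+\mathcal V_2-\mathcal Z'',\qquad\mathcal V_1=\mathcal P_{(\Omega\cup\Omega')^c}\mathcal Y,\quad\mathcal V_2=\mathcal Z'-\mathcal Z.$$

Both $\mathcal V_i$ are supported on $\Omega^c$. Their entries have modulus at most $1$ on $B'$ and at most $\eta$ elsewhere. For $\mathcal V_1$ this follows from property 1, and for $\mathcal V_2$ from $q/(1-q)\le\eta$.

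The vector $\theta'$ depends only on the addresses, on $\mathbf g$, and on the signs in $\Omega\cup\Omega'$. Given these, $\mathcal V_1$ is a fixed tensor multiplied entrywise by independent random signs. The tensor $\mathcal V_2$ is a function of $B'$ with independent centered entries. So (F1) and Lemma B.1(a) give, for $i=1,2$,

$$\lambda\,\mathbb E_p\|\mathcal V_i-\Pi\mathcal V_i\|\le2\lambda\,\mathbb E_p\big\|(\mathrm{Id}-\Pi)(\eta\mathcal P_{\Omega^c}+\mathcal P_{B'})\Xi\big\|\le C(\eta+\sqrt{q+\kappa})\le C\eta.$$

Likewise, (F1) and (9) give $\mathbb E_p\|\mathcal P_{B_b}\Pi\mathcal V_i\|_F\le C\eta$ for each $b$. For $i=2$, we first enlarge $B_b$ by property 3 and then symmetrize conditionally on the enlarged set. Hence $\mathbb E_p\|\Pi\mathcal V_i\|_{\infty,2}\le C\eta$.

Combine Markov's inequality with (8), property 2 and (10). Outside probability $CM^{-9}$,

$$\langle\mathcal Y-\hat{\mathcal Y},\mathcal X\rangle\le\alpha\,(\mathsf A(\mathcal X)+\|\mathcal X\|_\perp)\quad\text{for all }\mathcal X,\qquad\alpha=C_2\eta.\tag{13}$$

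We now fix $\eta\le\min\{c_0,1/2\}$ so that $\beta+3\eta+\alpha\le1$.

**(vii) Width and probability.** Suppose (12) and (13) hold, and let $(\mathcal H_L,\mathcal H_S)\in\mathcal C$. By (13) and (11), respectively,

$$\langle\mathcal Y,\mathcal H_L\rangle\le\lambda^{-1}\langle\mathcal E,\mathcal H_L\rangle+\|\mathcal H_L\|_\perp+\alpha\mathsf A(\mathcal H_L),$$

$$\langle\mathcal Y,\mathcal H_S\rangle\le\langle\operatorname{sgn}\mathcal S_0,\mathcal H_S\rangle+\|\mathcal P_{\Omega^c}\mathcal H_S\|_1-\alpha\mathsf A(\mathcal H_S).$$

Add these and use (5) and the triangle inequality for $\mathsf A$. We get $\langle\mathcal Y,\mathcal H\rangle\le\alpha\mathsf A(\mathcal H)\le\alpha\sqrt M|\Psi^*\mathcal H|$. Since $t\alpha=C_2\Gamma$,

$$\langle\mathbf g,\Psi^*\mathcal H\rangle=\langle\mathbf g-\theta',\Psi^*\mathcal H\rangle+t\langle\mathcal Y,\mathcal H\rangle\le\big(\zeta(\mathbf g)+(7+C_2\Gamma)\sqrt M\big)|\Psi^*\mathcal H|.$$

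Jointly over the addresses, the signs and $\mathbf g$, (12) or (13) fails with probability at most $C_\beta M^{-9}$. So, outside a set of addresses and signs of probability $4C_\beta M^{-9}$, both hold with probability at least $3/4$ in $\mathbf g$. Also $\zeta(\mathbf g)\le6\sqrt M$ with probability at least $8/9$.

For such addresses and signs, the median of $\sup_{K_\Psi}\langle\mathbf g,\mathbf x\rangle$ is at most $C_3\sqrt M$, where $C_3=13+C_2\Gamma$. This supremum is $1$-Lipschitz, so its variance is at most $1$. Hence $w(K_\Psi)\le C_3\sqrt M+1$.

Take $C_0=4(C_3+2)^2$, which does not depend on $\beta$. Then $w(K_\Psi)\le\sqrt m/2-1$, and Lemma 4.1 applies. The total failure probability is at most $4C_\beta M^{-9}+\mathrm e^{-m/8}$. Enlarging $C_\beta$ gives the stated bound. $\square$

## Appendix C. Proof of Proposition 4.1

Put $d=\rho N+n_1R$ and $p=\log N$. Let $\eta<1$ be a small numerical constant, and take $c\le\eta^2$. Then $p\le n_1\le d$.

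**(i) The support.** By (F3), $\mathbb E_p|\Omega|\le Cd$ and $\mathbb E_p\|\mathcal P_T\mathcal P_\Omega\mathcal P_T\|\le C(\rho+\kappa)$. So, outside probability $2N^{-9}$, we have $|\Omega|\le Cd$ and $\|\mathcal P_\Omega\mathcal P_T\|\le1/2$.

**(ii) The mass on $\Omega$.** Define the norm

$$\|\mathcal X\|_\diamond=\max\{\langle\mathcal Z,\mathcal X\rangle:\|\mathcal Z\|_\infty\le1,\ \|\mathcal Z\|_F\le\sqrt d/\eta\},$$

and put $u(\mathcal X)=\|\mathcal X\|_\diamond+\|\mathcal X\|_\perp$. The tensors $\mathcal E/\lambda$ and $\rho\operatorname{sgn}\mathcal X$ have entries at most $\eta$ in modulus and Frobenius norms at most $\sqrt d$. Hence

$$\lambda^{-1}\langle\mathcal E,\mathcal X\rangle\le\eta u(\mathcal X),\qquad\mathbb E\|\mathcal P_\Omega\mathcal X\|_1=\rho\|\mathcal X\|_1\le\eta u(\mathcal X).\tag{14}$$

Apply (F2) to $\ell_e(\mathcal X)=1_\Omega(e)\mathcal X_e$ on $\{u\le1\}$, and split $\mathcal P_\Omega\Xi$ along $T$ and $T^\perp$. The uniform deviation of $\|\mathcal P_\Omega\mathcal X\|_1$ from its mean has $\mathbb E_p$ at most

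$$4\,\mathbb E_p\Big(\|\mathcal P_T\mathcal P_\Omega\Xi\|_\infty+\frac\eta{\sqrt d}\|\mathcal P_T\mathcal P_\Omega\Xi\|_F+\lambda\|\mathcal P_\Omega\Xi\|\Big).$$

By (F1), we may replace $\mathcal P_\Omega\Xi$ by $\mathcal G$ in the first two terms. They contribute at most $C\sqrt{\nu p}$ and $C\eta\sqrt{(\dim T+p)/d}$. By Lemma B.1(a), the third contributes at most $C\sqrt{\rho+\kappa}$. The total is at most $C\eta$.

Fix $\eta\le1/5$ small enough. Then, outside probability $N^{-9}$,

$$\|\mathcal P_\Omega\mathcal X\|_1\le\tfrac15u(\mathcal X)\quad\text{for all }\mathcal X.\tag{15}$$

**(iii) Duality.** Put $u'(\mathcal X)=\|\mathcal P_{\Omega^c}\mathcal X\|_\diamond+\|\mathcal X\|_\perp$. Since $u(\mathcal X)\le u'(\mathcal X)+\|\mathcal P_\Omega\mathcal X\|_1$, (15) gives $u\le\frac54u'$. By (14) and (15), whatever the signs of $\mathcal S_0$,

$$\langle\mathcal E/\lambda-\operatorname{sgn}\mathcal S_0,\mathcal X\rangle\le\tfrac25u(\mathcal X)\le\tfrac12u'(\mathcal X)\quad\text{for all }\mathcal X.$$

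The right side is the support function of the compact convex set of differences $\mathcal Z-\mathcal W$ with

$$\mathcal P_\Omega\mathcal Z=0,\quad\|\mathcal Z\|_\infty\le\tfrac12,\quad\|\mathcal Z\|_F\le\frac{\sqrt d}{2\eta},\quad\mathcal W\in T^\perp,\quad\|\mathcal W\|\le\frac1{2\lambda}.$$

So $\mathcal E/\lambda-\operatorname{sgn}\mathcal S_0$ is such a difference. The tensor $\Lambda=\lambda(\operatorname{sgn}\mathcal S_0+\mathcal Z)=\mathcal E+\lambda\mathcal W$ is then a $\frac12$-certificate. Its energy is $|\Omega|+\|\mathcal Z\|_F^2\le Cd$. $\square$

## References

[1] Sun H, Yue T, Wang Y, Lin S. Compressive tensor principal component pursuit using t-SVD. Manuscript.

[2] Candès E J, Li X, Ma Y, Wright J. Robust principal component analysis? Journal of the ACM, 2011, 58(3): 11.

[3] Kilmer M E, Braman K, Hao N, Hoover R C. Third-order tensors as operators on matrices. SIAM J. Matrix Anal. Appl., 2013, 34(1): 148–172.

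[4] Lu C, Feng J, Chen Y, Liu W, Lin Z, Yan S. Tensor robust principal component analysis: Exact recovery of corrupted low-rank tensors via convex optimization. CVPR, 2016: 5249–5257.

[5] Wright J, Ganesh A, Min K, Ma Y. Compressive principal component pursuit. Information and Inference, 2013, 2(1): 32–68.

[6] Tanner J, Vary S. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457.

[7] McCoy M B, Tropp J A. The achievable performance of convex demixing. arXiv:1309.7478.

[8] Donoho D L, Tanner J. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc., 2009, 22: 1–53.

[9] Barvinok A, Lee S J, Novik I. Centrally symmetric polytopes with many faces. Israel J. Math., 2013, 195: 457–472.

[10] Candès E J, Fernandez-Granda C. Towards a mathematical theory of super-resolution. Comm. Pure Appl. Math., 2014, 67: 906–956.

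[11] Poon C, Keriven N, Peyré G. A dual certificates analysis of compressive off-the-grid recovery. arXiv:1802.08464.

[12] Charikar M, Chen K, Farach-Colton M. Finding frequent items in data streams. Theoret. Comput. Sci., 2004, 312: 3–15.

[13] Chandrasekaran V, Recht B, Parrilo P A, Willsky A S. The convex geometry of linear inverse problems. Found. Comput. Math., 2012, 12: 805–849.

[14] Mendelson S. Learning without concentration. Journal of the ACM, 2015, 62(3): 21.

[15] Linial N, Novik I. How neighborly can a centrally symmetric polytope be? Discrete Comput. Geom., 2006, 36: 273–281.

[16] Do Ba K, Indyk P, Price E, Woodruff D P. Lower bounds for sparse recovery. SODA, 2010: 1190–1197.

[17] Ledoux M, Talagrand M. Probability in Banach Spaces. Springer, 1991.

[18] Tropp J A. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012, 12: 389–434.

[19] Bandeira A S, van Handel R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016, 44: 2479–2506.

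[20] Gordon Y. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985, 50: 265–289.
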